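# Lossless Sampling in Event-Triggered Model Predictive Control with Smooth Robustness Constraints and Strongly Convex Disturbance Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much feasibility event-triggered model predictive control (MPC) must give up relative to continuous feedback. We consider control-affine systems with a bounded Lipschitz Jacobian, convex input constraints, exact state samples, and an additive disturbance in a strongly convex set, such as a ball. Every smooth funnel that some causal controller renders invariant is also rendered invariant by an MPC with an explicit positive dwell time. No margin is needed. In the absence of state constraints, we further show that one dwell time retains, for all horizons, every state from which a causal controller can reach an ellipsoidal terminal set. This is proved for smooth fully actuated systems whose rounded input set dominates the disturbance, and for generic single-input linear systems without real eigenvalues under small disturbances. Examples show that the dwell-time bound is attained, and that the result can fail for box disturbances or for sets with corners.

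## I. Introduction

Event-triggered control saves communication by sampling the state only when a condition calls for it [1], [2]. It combines naturally with MPC, because each optimization returns an input trajectory that can be applied until the next event. Li and Shi [3] obtained recursive feasibility under bounded disturbances through a robustness constraint, which confines the predicted state to a shrinking ellipsoid. Sun, Chen and Shi [4] relaxed this constraint in order to enlarge the initial feasible region, and triggered on the integral of the prediction error in order to sample less often. Their sufficient bound on the disturbance decays exponentially with the horizon.

This leaves open whether the two aims of [4] really conflict. How much of the feasible region and disturbance tolerance of continuous feedback must be surrendered for a positive inter-event time?

Related results fall into two groups.

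(1) **Designs that allow for a loss.** Tube-based event-triggered MPC [5] and sampled-data barrier functions [6] reserve a margin for the motion between samples. Sampled-data invariant sets are computed separately for each sampling period [7], [8]. Positional game theory recovers the continuous-feedback solution in the limit of vanishing period [9].

(2) **Exact results for special games.** Discrete observations can be as good as continuous ones in pursuit games with simple dynamics [10] and in linear-quadratic games [11], [12]. The minimax certainty equivalence principle [11], [13] gives the same conclusion abstractly, *assuming* a differentiable value function and a unique worst-case state.

We prove exact results for nonlinear systems with hard bounds on both input and disturbance, under Assumptions 1 and 2 below. There are three contributions.

1. A smooth funnel can be enforced by sampled MPC if and only if it can be enforced by any causal controller (Theorem 1). The dwell time is determined by curvature, and it does not tend to zero as the disturbance approaches the largest tolerable value.
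2. For the two classes named in the abstract, the largest possible feasible region is retained exactly, uniformly in the horizon (Theorems 2 and 4). No regularity of that region, or of a value function, is assumed.
3. The dwell-time bound of Theorem 1 is sharp for an unstable oscillator, and strong convexity is exactly the property of the disturbance set that the theorem requires (Section V).

The idea is that, shortly after a sample, the set of possible states is more curved than the funnel. It touches the wall at no more than one point, so a single input protects all possible states.

Acting on the unique worst-case state is the idea of [11], [13]. Strong convexity of short-time reachable sets goes back to Pliś [14]. The moving balls in Theorem 2 are related to the interior sphere property of [15]. The calculus in Theorem 3 is that of Pontryagin's alternating integral [16], studied under strong convexity in [17].

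Section II formulates the problem and Section III gives the control scheme. Section IV contains the main results, Section V the examples, and Section VI the conclusion.

**Notations:** $\mathbb B$ is the closed Euclidean unit ball. For $P\succ0$, $\|x\|_P^2=x^\top Px$, and $\underline\lambda(P),\overline\lambda(P)$ are the extreme eigenvalues. Sums and differences of sets are elementwise. The support function is $h_{\mathcal C}(p)=\sup_{x\in\mathcal C}p^\top x$. Support functions add under set addition, and every finite, positively homogeneous convex function is the support function of a unique nonempty compact convex set [18]. In dimension $n\ge2$, a continuous positively homogeneous function is convex if it is locally convex away from $0$. Where it is $C^2$, its Hessian at $p$ need only be tested on $p^\perp$.

## II. Problem Formulation

Consider
$$\dot x=f(x,u)+w,\qquad f(x,u)=f_0(x)+G(x)u,\tag{1}$$
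with $x\in\mathbb R^n$ and $n\ge2$. The signals $u$ and $w$ are measurable and take values in nonempty compact convex sets $\mathcal U$ and $\mathcal W$.

**Assumption 1.** The maps $f_0,G$ are $C^1$. For each $u\in\mathcal U$, the Jacobian $D_xf(\cdot,u)$ has norm at most $L$, is $M$-Lipschitz, and satisfies
$$\ell^-\|v\|^2\le v^\top D_xf(x,u)v\le\ell^+\|v\|^2\quad\text{for all }x,v.$$

Put $\gamma=2\ell^+-\ell^-$. The choice $\ell^\pm=\pm L$, $\gamma=3L$ is always available.

**Assumption 2.** For some $\rho>0$, the function $\rho\|p\|-h_{\mathcal W}(p)$ is convex.

This is strong convexity of $\mathcal W$. It holds for the usual bound $\|w\|\le\rho$ and for every full-dimensional ellipsoid. It says that $\mathcal W+\mathcal N=\rho\mathbb B$ for some compact convex $\mathcal N$. If $w^*$ maximizes $\nu^\top w$ over $\mathcal W$ and $\|\nu\|=1$, then $\rho\nu-w^*\in\mathcal N$. Thus $\|w-w^*+\rho\nu\|\le\rho$, that is,
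$$\nu^\top(w-w^*)\le-\frac{\|w-w^*\|^2}{2\rho}\quad\text{for all }w\in\mathcal W.\tag{2}$$

Define the Hamiltonian
$$H(x,p)=\min_{u\in\mathcal U}p^\top f(x,u)+h_{\mathcal W}(p).$$
Let $R$ be the increasing solution of
$$\dot R=\rho+\gamma R+MR^2,\qquad R(0)=0.\tag{3}$$
The time at which it reaches $r>0$ is
$$\tau^*(r)=\int_0^r\frac{dR}{\rho+\gamma R+MR^2},\tag{4}$$
with $\tau^*(r)=\infty$ if the denominator vanishes on $[0,r]$.

For a given initial time and state, a *causal controller* is a map from disturbance signals to input signals such that disturbances agreeing up to time $t$ produce inputs agreeing up to time $t$, almost everywhere. This includes every well-posed state feedback, and also controllers that measure $w$.

A causal controller has *dwell time* $\tau$ if it samples the state at the initial time $t_0$ and at instants with $t_{k+1}-t_k\ge\tau$, and applies on $[t_k,t_{k+1})$ an open-loop signal computed at $t_k$. As in [3], [4], this signal need not be constant. Any causal triggering mechanism is allowed.

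Let $\Omega$ be a nonempty compact convex terminal set. Denote by $\mathcal X_T$ the set of initial states from which some causal controller ensures $x(T)\in\Omega$ for every disturbance. Denote by $\mathcal X_T^\tau\subseteq\mathcal X_T$ the corresponding set for controllers with dwell time $\tau$. Unless stated otherwise,
$$\Omega=\{x:\|x\|_P\le\epsilon\},\qquad r_\Omega=\epsilon\sqrt{\underline\lambda(P)}\big/\overline\lambda(P).$$

We will use a standard curvature bound for ellipsoids.

**Lemma 1.** Suppose that $\underline g\|p\|\le\|E^\top p\|\le\overline g\|p\|$ for all $p$, with $\underline g>0$. At a unit vector $p$, the Hessian of $\|E^\top p\|$ on $p^\perp$ has its eigenvalues in $[\underline g^2/\overline g,\ \overline g^2/\underline g]$.

*Proof:* The second derivative in a unit direction $v\perp p$ is $\min_\lambda\|E^\top(v-\lambda p)\|^2/\|E^\top p\|$. Here $\|v-\lambda p\|\ge1$, with equality at $\lambda=0$. ∎

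In particular, $h_\Omega-r_\Omega\|p\|$ is convex. Hence $\Omega$ is a union of balls of radius $r$ for each $r\le r_\Omega$.

## III. Event-Triggered MPC with an Exact Robustness Constraint

### A. Optimization Problem

Let $I=[0,T]$ or $I=[0,\infty)$. A *funnel of radius* $r>0$ is a family $\mathcal F_t=\{x:V(t,x)\le0\}$, $t\in I$, where $V$ and its $x$-gradient $\nabla V$ are locally Lipschitz in $(t,x)$ and, for some $\Lambda>0$,
$$\begin{aligned}&V(t,y)\le V(t,x)+\nabla V(t,x)^\top(y-x)+\tfrac\Lambda2\|y-x\|^2&&\text{for all }t,x,y,\\&\|\nabla V(t,x)\|\ge\Lambda r&&\text{whenever }V(t,x)=0.\end{aligned}\tag{5}$$
Every boundary point is then touched from inside by a ball of radius $r$. The following are funnels:

- A ball of radius $r$ with a Lipschitz center $c(t)$. Take $V=\|x-c(t)\|^2-r^2$.
- The ellipsoids $\|x\|_P\le\varrho(t)$, with $\varrho\ge\epsilon$ Lipschitz. Take $V=\|x\|_P^2-\varrho^2$, which gives radius $r_\Omega$.
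- A set $\mathcal D+r\mathbb B$ with $\mathcal D$ compact and convex. Take $V=\operatorname{dist}(x,\mathcal D)^2-r^2$.
- Any compact domain with a $C^{1,1}$ boundary, for some $r>0$.

Let $\mathcal R(t;s,x,u)$ be the compact set of states that (1) reaches at time $t$ from $x(s)=x$, for a fixed input $u$ and all disturbances. Fix $\tau>0$, a prediction horizon $T_p\ge\tau$, and weights $Q,Q_u\succeq0$. Let $\hat x$ be the disturbance-free prediction from $x(t_k)$. At $t_k$, solve
$$\begin{aligned}\min_{\hat u(\cdot)\in\mathcal U}\ &\int_{t_k}^{t_k+T_p}\big(\|\hat x\|_Q^2+\|\hat u\|_{Q_u}^2\big)dt+\|\hat x(t_k+T_p)\|_P^2\\\text{s.t. }\ &\mathcal R(t;t_k,x(t_k),\hat u)\subseteq\mathcal F_t,\qquad t\in[t_k,t_k+\tau]\cap I.\end{aligned}\tag{6}$$
Only feasibility is used below, so any feasible input may replace a minimizer.

**Remark 1.** In [3], [4], the funnel constrains the nominal prediction and restarts at each sample. Here it constrains the actual state and is fixed in absolute time.

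### B. Integral-Type Event-Triggered Mechanism

For an arbitrary level $\delta>0$, let $t_{k+1}$ be the first $t\ge t_k+\tau$ at which
$$\int_{t_k}^t\|x-\hat x\|_P\,ds\ge\delta,\quad\text{or}\quad V(t,x(t))=0,\quad\text{or}\quad t=t_k+T_p.\tag{7}$$
The first test is that of [4]. Its level will play no role in feasibility. For $T_p=\tau$, sampling is periodic and no monitoring is needed.

### C. The Closed-Loop System

**Algorithm 1.** For $k=0,1,\dots$:

1. Sample $x(t_k)$ and solve (6).
2. Apply the resulting input until the time $t_{k+1}$ given by (7).

## IV. Main Results

### A. Feasibility Analysis

Since $\nabla V$ is locally Lipschitz in $t$, the time difference quotients of $V$ are locally equi-Lipschitz in $x$. Hence, outside one null set of times, $\partial_tV(t,x)$ exists for all $x$ and is Lipschitz in $x$, uniformly on compact sets. We consider the Isaacs inequality
$$\partial_tV(t,x)+H(x,\nabla V(t,x))\le0\quad\text{for a.e. }t\text{ and all }x\text{ with }V(t,x)=0.\tag{8}$$
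Equality is allowed on the entire boundary. We first show that reachable sets are round.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $R$ exist on $[0,t-s]$. Suppose that $y^*$ maximizes $V(t,\cdot)$ over $\mathcal R(t;s,x,u)$ and that $\nabla V(t,y^*)$ is nonzero, with unit direction $\nu^*$. Then
$$\|y-y^*\|^2+2R(t-s)\,\nu^{*\top}(y-y^*)\le0\quad\text{for all }y\in\mathcal R(t;s,x,u).$$

*Proof:* Let $(x^*,w^*)$ be a trajectory and disturbance leading to $y^*$. Put $A=D_xf(x^*,u)$, and solve $\dot p=-A^\top p$ with $p(t)=\nu^*$. By the maximum principle for a free endpoint, $w^*$ maximizes $p^\top w$ over $\mathcal W$ almost everywhere. The unit vector $\nu=p/\|p\|$ satisfies
$$\dot\nu=-A^\top\nu+\alpha\nu,\qquad\alpha=\nu^\top A\nu\ge\ell^-.$$

Take any other disturbance $w^*+d$, with trajectory $x^*+e$. Assumption 1 and (2) give
$$\frac d{dt}\nu^\top e\le\alpha\nu^\top e+\frac M2\|e\|^2-\frac{\|d\|^2}{2\rho},\qquad\frac d{dt}\|e\|^2\le2\ell^+\|e\|^2+2e^\top d.$$
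Let $\tilde R$ solve the equation in (3), starting from a small positive value at time $s$. Put $\zeta=\|e\|^2+2\tilde R\nu^\top e$. Since $2e^\top d-\tilde R\|d\|^2/\rho\le\rho\|e\|^2/\tilde R$,
$$\dot\zeta\le\Big(\alpha+\frac{\dot{\tilde R}}{\tilde R}\Big)\zeta+\Big(2\ell^+-\alpha+\frac\rho{\tilde R}+M\tilde R-\frac{\dot{\tilde R}}{\tilde R}\Big)\|e\|^2.$$
The last bracket equals $\ell^--\alpha\le0$. As $\zeta(s)=0$, Gronwall's inequality gives $\zeta(t)\le0$. Let the initial value of $\tilde R$ tend to zero. ∎

The next lemma shows that a safe open-loop input can always be continued, as long as the sample is recent enough.

**Lemma 3.** Let Assumptions 1 and 2 hold, let a funnel of radius $r$ satisfy (8), and let $0<\tau<\tau^*(r)$. Let $s\le s'\le s''\le s+\tau$ with $[s',s'']\subseteq I$. Every input on $[s,s']$ with $\mathcal R(s';s,x,u)\subseteq\mathcal F_{s'}$ has an extension such that
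$$\mathcal R(t;s,x,u)\subseteq\mathcal F_t\quad\text{for all }t\in[s',s''].$$

*Proof:* All trajectories from $x(s)=x$ stay in a compact ball $\mathcal B$ until time $s''$. Below, $C$ denotes constants that are independent of the input, the disturbance, and the step size $\Delta$.

*Step 1: Estimates near the wall.* Choose $r'$ with $R(\tau)<r'<r$. By compactness, there is $\eta>0$ such that $\|\nabla V\|\ge\Lambda r'$ at all points of $[s',s'']\times\mathcal B$ with $|V|\le\eta$.

If $\eta$ is small, moving from such a point along the line of its gradient reaches a zero of $V(t,\cdot)$ within distance $C|V|$. The left side of (8) is bounded and Lipschitz in $x$ on compact sets. Therefore
$$\partial_tV(t,y)+H(y,\nabla V(t,y))\le C|V(t,y)|\quad\text{for a.e. }t\in[s',s'']\text{ and all }y\in\mathcal B.\tag{9}$$

For a given input, abbreviate the reachable set to $\mathcal R(t)$. Let $\Phi(t)$ be the maximum of $V(t,\cdot)$ on it, attained at $y^*$. If $|\Phi(t)|\le\eta$, then Lemma 2 and (5) give
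$$V(t,y)\le\Phi(t)-\kappa\|y-y^*\|^2\quad\text{on }\mathcal R(t),\qquad\kappa=\frac\Lambda2\Big(\frac{r'}{R(\tau)}-1\Big)>0.\tag{10}$$

*Step 2: An approximate extension.* Divide $[s',s'']$ by nodes $\theta_j$ with spacing $\Delta$. Given the input up to $\theta_j$, choose a maximizer $y_j$ of $V(\theta_j,\cdot)$ on $\mathcal R(\theta_j)$. On the next step, apply a constant $u_j\in\mathcal U$ that minimizes $\nabla V(\theta_j,y_j)^\top f(y_j,u)$. This construction uses no new measurement.

Write $\Phi_j=\Phi(\theta_j)$, and suppose that $|\Phi_j|\le\eta$. Along any trajectory with $x(\theta_j)=y\in\mathcal R(\theta_j)$, for almost every $t$ in the step,
$$\begin{aligned}\frac d{dt}V(t,x(t))&\le\partial_tV(t,y_j)+H(y_j,\nabla V(t,y_j))+C(\|y-y_j\|+\Delta)\\&\le C(|\Phi_j|+\|y-y_j\|+\Delta),\end{aligned}$$
where the second line uses (9). Integrating and using (10),
$$\Phi_{j+1}\le\Phi_j+C\Delta|\Phi_j|+C\Delta^2+\max_{z\ge0}(C\Delta z-\kappa z^2).$$
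The last term is $O(\Delta^2)$. For small $\Delta$, the positive parts therefore satisfy
$$\Phi_{j+1}^+\le(1+C\Delta)\Phi_j^++C\Delta^2.$$
This also holds when $\Phi_j<-\eta$, because $\Phi$ is $C$-Lipschitz and so $\Phi_{j+1}\le0$. Since $\Phi_0\le0$, induction gives $\Phi_j^+\le C\Delta\le\eta$ at every node. Thus $\Phi\le C\Delta$ on $[s',s'']$.

*Step 3: The limit.* As $\Delta\to0$, a subsequence of the inputs converges weak-* in $L^\infty$. The limit takes values in $\mathcal U$, which is closed and convex. Since (1) is affine in $u$, the trajectories converge uniformly for each fixed disturbance. The limit input therefore gives $V(t,x(t))\le0$ on $[s',s'']$ for every disturbance. ∎

Call a funnel *enforceable* if, from every $s\in I$ and $x\in\mathcal F_s$, some causal controller keeps the state in the funnel for every disturbance.

**Theorem 1 (Feasibility).** Let Assumptions 1 and 2 hold, let $\mathcal F$ be a funnel of radius $r$, and let $0<\tau<\tau^*(r)$. The following are equivalent:

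1. The funnel is enforceable.
2. Inequality (8) holds.
3. Problem (6) is feasible for every $t_k\in I$ and every $x(t_k)\in\mathcal F_{t_k}$.

In that case, from every state in the funnel and for every $\delta>0$ and $T_p\ge\tau$, Algorithm 1 is recursively feasible, has dwell time $\tau$, and keeps the state in the funnel.

*Proof:* Assume 1. Let $s$ be an interior time at which $\partial_tV(s,\cdot)$ exists, let $V(s,x)=0$, and put $p=\nabla V(s,x)$. Apply a constant disturbance that maximizes $p^\top w$. For any input,
$$V(s+\Delta,x(s+\Delta))\ge\Delta\,[\partial_tV(s,x)+H(x,p)]+o(\Delta).$$
This proves 2.

Lemma 3 with $s=s'=t_k$ shows that 2 implies 3.

Assume 3, and let $x(t_k)\in\mathcal F_{t_k}$. The constraint in (6) keeps $V\le0$ until $t_k+\tau$. After that, (7) triggers no later than the first zero of $V$. Hence the state stays in the funnel up to $t_{k+1}$, and (6) is feasible again. Induction proves the last assertion, and with it 1. ∎

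For robustness constraints of the shape used in [3], [4], this gives the exact allowable disturbance.

**Corollary 1.** Let Assumption 1 hold, let $\mathcal W=\rho\mathbb B$, and let $\varrho(t)\ge\epsilon$ be Lipschitz. The funnel $\|x\|_P\le\varrho(t)$ is enforceable if and only if
$$\rho\le\operatorname*{ess\,inf}_{t\in I}\ \min_{\|x\|_P=\varrho(t)}\frac{\varrho(t)\dot\varrho(t)-\min_{u\in\mathcal U}x^\top Pf(x,u)}{\|Px\|}.$$
Whenever this holds, including with equality, Algorithm 1 enforces it with any $0<\tau<\tau^*(r_\Omega)$.

*Proof:* This is (8) for $V=\|x\|_P^2-\varrho^2$. ∎

**Remark 2.** A known delay $d<\tau$ also costs no feasibility, provided that the first input is available at once. Sample with period $\tau-d$. Under the inputs already committed, the reachable set from $x(t_k)$ lies in the one from $x(t_{k-1})$. It is therefore in the funnel until $t_k+d$, and Lemma 3 applies with $s'=t_k+d$.

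### B. The Feasible Region of Fully Actuated Systems

The largest feasible region $\mathcal X_T$ need not be smooth, so Theorem 1 cannot be applied to it directly. We cover it by smooth funnels instead.

**Assumption 3.** The maps $f_0,G$ are $C^2$, with bounded first and second derivatives. There are constants with $0<\underline g\le\|G(x)^\top p\|\le\overline g$ for all $x$ and all unit $p$. Moreover, $\mathcal U=\mathcal U_0+\mu\mathbb B$ with $\mathcal U_0$ compact and convex, and $\rho<\mu\underline g^2/\overline g$.

For $G$ equal to the identity, $\|u\|\le\mu$ and $\|w\|\le\rho$, the last condition is just $\rho<\mu$. The drift may be much larger than the input.

**Theorem 2 (Feasible region).** Under Assumptions 1–3, there is $r\in(0,r_\Omega]$ such that
$$\mathcal X_T^\tau=\mathcal X_T\quad\text{for all }T>0\text{ and all }0<\tau<\tau^*(r).$$
Each $x_0\in\mathcal X_T$ is steered to $\Omega$ by Algorithm 1, with a moving ball of radius $r$ as its funnel. If $G$ is constant, any $r\in(0,r_\Omega]$ with $\gamma r+Mr^2\le\mu\underline g^2/\overline g-\rho$ may be used.

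*Proof:* The proof has three steps.

*Step 1: Admissible velocities of a ball.* For $r\ge0$, define
$$H_r(c,p)=H(c+rp/\|p\|,\,p),\qquad H_r(c,0)=0.$$
We claim that $H_r(c,\cdot)$ is concave for all small $r$, uniformly in $c$.

For $u_0\in\mathcal U_0$, put $\chi(x,p)=p^\top f(x,u_0)-\mu\|G(x)^\top p\|$. At a unit $p$, the second derivative of $p\mapsto\chi(c+rp/\|p\|,p)$ in a unit direction $v\perp p$ is
$$v^\top\chi_{pp}v+r\,(2v^\top\chi_{xp}v-p^\top\chi_x)+r^2v^\top\chi_{xx}v.$$
By Lemma 1 and Assumption 3, this is at most $-\mu\underline g^2/\overline g+C_1r+C_2r^2$, with uniform constants. For constant $G$, one may take $C_1=\gamma$ and $C_2=M$.

Fix $r\in(0,r_\Omega]$ for which this bound is at most $-\rho$. Then
$$H_r(c,p)=\min_{u_0\in\mathcal U_0}\big[\chi(c+rp/\|p\|,p)+\rho\|p\|\big]-\big[\rho\|p\|-h_{\mathcal W}(p)\big]$$
is concave in $p$. The same holds for $H_0=H$. Consequently,
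$$\mathcal A_r(c)=\{a:p^\top a\ge H_r(c,p)\text{ for all }p\}$$
is nonempty, compact and convex, and $\min_{a\in\mathcal A_r(c)}p^\top a=H_r(c,p)$. It is $L$-Lipschitz in $c$ in the Hausdorff distance. These statements hold for $\mathcal A_0$ too.

*Step 2: A necessary condition.* Let $x_0\in\mathcal X_T$, and fix a successful causal controller. Comparing support functions gives $f(x,\mathcal U)=\mathcal A_0(x)-\mathcal W$. Let $\bar w(x,u)$ be the least-norm $w\in\mathcal W$ with $f(x,u)+w\in\mathcal A_0(x)$. This is a Borel function.

Use any constant disturbance on $[0,\Delta]$, and afterwards use
$$w(t)=\bar w(x(t-\Delta),u(t-\Delta)).$$
By causality, this defines $w,u,x$ successively on intervals of length $\Delta$, and $x(T)\in\Omega$. On any interval, the integrals of $w$ and $\bar w(x,u)$ differ by at most $C\Delta$. Hence, for $t<t'$ and unit $p$,
$$p^\top(x(t')-x(t))\ge\int_t^{t'}H(x(s),p)\,ds-C\Delta.$$
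Let $\Delta\to0$. The Arzelà–Ascoli theorem gives a Lipschitz path $z$ with $z(0)=x_0$, $z(T)\in\Omega$, and
$$p^\top\dot z\ge H(z,p)\quad\text{for a.e. }t\text{ and all }p.\tag{11}$$

*Step 3: A funnel around the path.* Choose $c_T$ with $z(T)\in c_T+r\mathbb B\subseteq\Omega$. Solve, backward from $c(T)=c_T$,
$$\dot c\in\operatorname*{arg\,min}_{a\in\mathcal A_r(c)}(z(t)-c)^\top a.$$
The right side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. Such an inclusion has a solution on all of $[0,T]$ [19].

Put $\xi=\|z-c\|-r$. Where $\xi>0$, let $\nu$ be the unit direction of $z-c$. By (11), almost everywhere on that set,
$$\dot\xi=\nu^\top(\dot z-\dot c)\ge H(z,\nu)-H(c+r\nu,\nu)\ge-L\xi.$$
A positive value of $\xi$ would therefore stay positive until $T$, whereas $\xi(T)\le0$. Thus $x_0\in c(0)+r\mathbb B$.

Finally, let $V=\|x-c(t)\|^2-r^2$. At a boundary point $c+r\nu$, the left side of (8) is
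$$2r\,[H_r(c,\nu)-\nu^\top\dot c]\le0.$$
By Theorem 1, Algorithm 1 gives $x(T)\in c_T+r\mathbb B\subseteq\Omega$ for every disturbance. ∎

**Remark 3.** The proof also shows that $x_0\in\mathcal X_T$ exactly when the deterministic constraints
$$\dot c\in\mathcal A_r(c),\qquad\|x_0-c(0)\|\le r,\qquad c(T)+r\mathbb B\subseteq\Omega$$
are feasible. For this class, a norm-type robustness constraint has no conservatism once its center is allowed to move.

### C. The Feasible Region of Linear Systems

Let $f(x,u)=Ax+Bu$. Write $\mathcal W_s=\int_0^se^{At}\mathcal W\,dt$ and $\mathcal U_s=\int_0^se^{At}B\mathcal U\,dt$. For $S\ge0$, define
$$g_S(p)=\int_0^S\big[h_{\mathcal U}(-B^\top e^{-A^\top t}p)-h_{\mathcal W}(e^{-A^\top t}p)\big]dt,$$
$$\phi_S(p)=h_\Omega(e^{-A^\top S}p)+g_S(p),\qquad\mathcal K_S=\{x:p^\top x\le\phi_S(p)\text{ for all }p\}.$$
A disturbance that maximizes $p^\top e^{-At}w$ at each time forces
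$$p^\top e^{-AS}x(S)\ge p^\top x(0)-g_S(p),\tag{12}$$
whatever the input. Hence $\mathcal X_S\subseteq\mathcal K_S$. A change of variable also gives
$$\phi_{S+s}(e^{A^\top s}p)=\phi_S(p)-h_{\mathcal W_s}(p)+h_{-\mathcal U_s}(p).\tag{13}$$

**Theorem 3.** Let $\Omega,\mathcal U,\mathcal W$ be any nonempty compact convex sets, and let $\tau>0$.

1. If $\phi_S-h_{\mathcal W_\tau}$ is convex for all $S\ge0$, then $\mathcal X_T^\tau=\mathcal X_T=\mathcal K_T$ for all $T$. Periodic sampling suffices.
2. Conversely, if $\mathcal X^\tau_{S+\tau}$ has support function $\phi_{S+\tau}$, then $\phi_S-h_{\mathcal W_\tau}$ is convex.

*Proof:* For part 1, let $0<s\le\tau$. Since $h_{\mathcal W_\tau}-h_{\mathcal W_s}$ is convex, $\phi_S-h_{\mathcal W_s}$ is the support function of a compact convex set $\mathcal D$. By (13),
$$\mathcal D+\mathcal W_s=\mathcal K_S,\qquad e^{As}\mathcal K_{S+s}=\mathcal D-\mathcal U_s.$$
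From each point of $\mathcal K_{S+s}$, some open-loop input therefore takes the nominal state to $\mathcal D$, and the actual state to $\mathcal K_S$. Repeat this with $s=\tau$, and a possibly shorter last step, to reach $\mathcal K_0=\Omega$.

For part 2, let $\mathcal D=\{z:z+\mathcal W_\tau\subseteq\mathcal K_S\}$, so that $h_{\mathcal D}\le\phi_S-h_{\mathcal W_\tau}$. A successful controller with dwell time $\tau$ applies a disturbance-independent input on $[0,\tau]$. By (12), applied from time $\tau$, it must ensure $x(\tau)\in\mathcal K_S$ for every disturbance. Thus $e^{A\tau}\mathcal X^\tau_{S+\tau}\subseteq\mathcal D-\mathcal U_\tau$. By (13), $h_{\mathcal D}\ge\phi_S-h_{\mathcal W_\tau}$. Equality follows, and hence convexity. ∎

We now show that a single bounded input can meet the condition in part 1, in every even dimension.

**Assumption 4.** $B=b$ is one column, $\mathcal U=[-1,1]$, and $(A,b)$ is controllable. The eigenvalues of $A$ are $a_j\pm\mathrm i\omega_j$, $j=1,\dots,n/2$. The $a_j$ are distinct, each $\omega_j>0$, and $\omega_i/\omega_j$ is not an integer for $i\ne j$.

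These conditions are open and dense among single-input pairs without real eigenvalues. Unstable modes are allowed.

**Lemma 4.** Under Assumption 4, put $\sigma_p(t)=p^\top e^{-At}b$. There are $T_0,r_0>0$ such that $\int_0^{T_0}|\sigma_p(t)|\,dt-r_0\|p\|$ is convex in $p$.

*Proof:* Write
$$\sigma_p(t)=\sum_je^{-a_jt}\operatorname{Re}\big(c_j(p)e^{\mathrm i\omega_jt}\big).$$
The real-linear map $p\mapsto(c_j(p))_j$ is injective by controllability. For $p\ne0$, call $j$ its leading index if $a_j$ is smallest among the indices with $c_j(p)\ne0$.

Fix a unit $p$ with leading index $j$. The function $e^{a_jt}\sigma_p(t)$ approaches a sinusoid together with its derivative. So $\sigma_p$ has a sequence of simple positive zeros $t_l$, asymptotic to the successive zeros of that sinusoid. In particular, $t_{l+1}-t_l\to\pi/\omega_j$.

Suppose that $q\ne0$ has leading index $i$ and that $\sigma_q(t_l)=0$ for all $l$. Then $\operatorname{Re}(c_i(q)e^{\mathrm i\omega_it_l})\to0$. Comparing consecutive phases shows that $\omega_i/\omega_j$ is an integer, so $i=j$. The phases of $c_j(q)$ and $c_j(p)$ must then agree modulo $\pi$, so $c_j(q)=\lambda c_j(p)$ for a real $\lambda$. The function $\sigma_{q-\lambda p}$ vanishes at the same times, but $q-\lambda p$ cannot have leading index $j$. Hence $q=\lambda p$.

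It follows that the vectors $v_l=e^{-At_l}b$ span $p^\perp$. Choose $n-1$ of them that form a basis, and small disjoint intervals $I_l$ around the corresponding zeros. By the implicit function theorem, $q\mapsto\sum_l\int_{I_l}|\sigma_q|\,dt$ is $C^2$ near $p$. Its Hessian at $p$ is
$$\sum_l\frac{2v_lv_l^\top}{|\dot\sigma_p(t_l)|},$$
which is positive definite on $p^\perp$. So this function, minus a small multiple of $\|q\|$, is locally convex on a cone around $p$. The integral over any remaining times is convex. A finite cover of the unit sphere now gives common values of $T_0$ and $r_0$. ∎

**Theorem 4 (Feasible region).** Under Assumption 4, there are $\rho_0>0$ and $r\in(0,r_\Omega]$, depending only on $A,b$ and the ellipsoid $\Omega$, with the following property. If Assumption 2 holds with $\rho\le\rho_0$, then
$$\mathcal X_T^\tau=\mathcal X_T\quad\text{for all }T>0\text{ and all }0<\tau<\tau^*(r).$$
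Here $M=0$, so for $\gamma>0$ the bound is $\tau^*(r)=\gamma^{-1}\ln(1+\gamma r/\rho)$.

*Proof:* For a square matrix $E$ as in Lemma 1, that lemma and Assumption 2 show that
$$\rho\,(\overline g^2/\underline g)\|p\|-h_{\mathcal W}(E^\top p)\quad\text{is convex}.\tag{14}$$
Take $T_0,r_0$ from Lemma 4. By Lemma 1, choose a positive $r\le\min\{r_0/2,r_\Omega\}$ such that $h_\Omega(e^{-A^\top S}p)-2r\|p\|$ is convex for all $S\le T_0$. By (14), choose $\rho_0$ such that
$$r\|p\|-\int_0^Sh_{\mathcal W}(e^{-A^\top t}p)\,dt$$
is convex whenever $S\le T_0$ and $\rho\le\rho_0$.

Then $\phi_S-r\|p\|$ is convex for $S\le T_0$, and so is $g_{T_0}-r\|p\|$. The identity
$$\phi_{S+T_0}(p)=g_{T_0}(p)+\phi_S(e^{-A^\top T_0}p)$$
extends the convexity of $\phi_S-r\|p\|$ to all $S\ge0$ by induction.

For $t\ge0$, the singular values of $e^{At}$ lie in $[e^{\ell^-t},e^{\ell^+t}]$. Since $R(\tau)=\rho\int_0^\tau e^{\gamma t}dt$, integrating (14) shows that $R(\tau)\|p\|-h_{\mathcal W_\tau}$ is convex. As $R(\tau)<r$, part 1 of Theorem 3 applies. ∎

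### D. Stability Analysis

Under a persistent disturbance, the appropriate property is convergence to a set.

**Theorem 5 (Stability).** In the setting of Theorem 2 or Theorem 4, suppose that the constant funnel $\Omega$ is enforceable. From every $x_0\in\mathcal X_T$, a controller that samples with period $\tau$ ensures $x(t)\in\Omega$ for all $t\ge T$ and every disturbance.

*Proof:* Use either construction with periodic sampling. At the sample with $t_k<T\le t_k+\tau$, it gives an input whose reachable set at time $T$ lies in $\Omega$. The set $\Omega$ is a funnel of radius $r_\Omega\ge r$, and it satisfies (8) by Theorem 1. Lemma 3 with $s'=T$ extends the input safely until $t_k+\tau$. From then on, Theorem 1 applies with $T_p=\tau$. ∎

**Remark 4.** For these two classes, sampling does not reduce the region $\bigcup_T\mathcal X_T$, lengthen the guaranteed settling time, or enlarge the final set $\Omega$.

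## V. Analytical Examples

### A. An Unstable Oscillator

Let
$$A=\begin{bmatrix}a&-\omega\\\omega&a\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad|u|\le1,\qquad\|w\|\le\rho,$$
with $a,\omega>0$. Here $\gamma=a$ and $M=0$. For $p=(\cos\theta,\sin\theta)^\top$,
$$g_\infty(p)=\psi(\theta)-\frac\rho a,\qquad\psi(\theta)=\int_0^\infty e^{-at}|\sin(\theta+\omega t)|\,dt.$$
The function $\psi$ is $C^{1,1}$ and $\pi$-periodic, with mean $2/(\pi a)$. Summing over the zeros of the sine gives the radius of curvature
$$\psi+\psi''=r_ce^{a\theta/\omega}\quad(0<\theta<\pi),\qquad r_c=\frac2{\omega(e^{a\pi/\omega}-1)}.$$

Assume $\rho<ar_c$. Then $g_\infty$ is the support function of a set $\mathcal K$. By (12), no controller can keep a state outside $\mathcal K$ bounded for every disturbance.

Take $\Omega=\mathcal K$ in Theorem 3, so that $\phi_S=g_\infty$ for all $S$. The set $\mathcal W_\tau$ is a disk of radius $\rho(e^{a\tau}-1)/a$. Hence all of $\mathcal K$ can be kept bounded with dwell time $\tau$ if and only if
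$$\tau\le\tau_1:=\frac1a\ln\frac{ar_c}\rho.$$
The set $\mathcal K$ is a funnel of radius $r_c-\rho/a$, and $\tau^*(r_c-\rho/a)=\tau_1$. So the bound (4) is attained, and no triggering mechanism can improve on it here.

To keep even one state bounded, a translate of $\mathcal W_\tau$ must fit in $\mathcal K$. Averaging support functions over the circle shows that this requires
$$\tau\le\tau_2:=\frac1a\ln\frac2{\pi\rho}.$$
With $y=a\pi/\omega$, we have $\tau_2-\tau_1=a^{-1}\ln((e^y-1)/y)<\pi/\omega$. The region thus passes from its full size to the empty set within half an oscillation period. For $a=0.1$, $\omega=1$ and $\rho=0.1$, the thresholds are $\tau_1\approx16.9$ and $\tau_2\approx18.5$.

### B. Planar Nonlinear Systems

Theorem 1 also gives maximal regions for some underactuated nonlinear systems. Let $n=2$, let Assumptions 1 and 2 hold, and use polar coordinates $(\varrho,\theta)$. Suppose that $\dot\theta>0$ for all $u,w$ on an annulus $0<\varrho_1\le\varrho\le\varrho_2$. Suppose also that the Lipschitz function
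$$\Sigma(\theta,\varrho)=\min_{u\in\mathcal U}\max_{w\in\mathcal W}\dot\varrho/\dot\theta$$
is negative on the inner circle and positive on the outer one.

The backward period map of $d\varrho/d\theta=\Sigma$ is an increasing continuous map of $[\varrho_1,\varrho_2]$ into its interior. Its largest fixed point gives a periodic $C^{1,1}$ solution $\varrho^*$. Every solution above $\varrho^*$ eventually crosses the outer circle, since otherwise there would be a larger fixed point.

The vector $p(x)=\nabla\varrho-\Sigma\nabla\theta$ satisfies $H(x,p(x))=0$, and it is an outward normal along $\varrho^*$. So the set $\mathcal K$ enclosed by $\varrho^*$ satisfies (8).

From outside $\mathcal K$, let the disturbance maximize $p(x(\max\{t-\Delta,0\}))^\top w$. Against any causal controller, this gives $d\varrho/d\theta\ge\Sigma-O(\Delta)$ in the annulus. By scalar comparison, the state leaves the disk $\varrho\le\varrho_2$ when $\Delta$ is small.

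Thus $\mathcal K$ is the largest set from which the state can be kept in that disk. By Theorem 1, a positive dwell time retains all of it.

### C. Necessity of the Geometric Hypotheses

Let $\Omega,\mathcal W$ be any nonempty compact convex sets, and consider
$$\dot x=x+u+w,\qquad\mathcal U=-\mathcal W-\Omega.$$
The causal controller $u=-w-x_0$ holds any $x_0\in\Omega$ at rest. Also, $\phi_S=h_\Omega$ and $\mathcal W_\tau=(e^\tau-1)\mathcal W$. By Theorem 3, a controller with dwell time $\tau$ can keep all of $\Omega$ invariant only if
$$h_\Omega-(e^\tau-1)h_{\mathcal W}\quad\text{is convex}.$$

For $\Omega=\mathbb B$, this is Assumption 2. Together with Theorem 1, it gives a characterization: *a compact convex disturbance set admits a positive dwell time for every enforceable funnel of every system satisfying Assumption 1 if and only if it is strongly convex.* A box does not qualify.

For $\mathcal W=\rho\mathbb B$, the condition requires $\Omega$ to be a union of balls of one positive radius. In this example, a polytope therefore loses states at every positive dwell time.

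## VI. Conclusion and Future Work

For the systems considered here, a strongly convex disturbance set allows every enforceable smooth robustness constraint to be enforced with a positive dwell time and no margin. For the fully actuated class of Theorem 2 and the oscillatory linear class of Theorem 4, one dwell time retains the largest possible feasible region for all horizons.

The results use exact state samples and time-varying open-loop inputs. The constraint in (6) is semi-infinite, and we make no claim about the cost of solving it. Natural next questions are the loss under measurement noise, the least average sampling frequency that retains the whole region, and a description of the corners that can be kept without loss.
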